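# Disjoint sampling sets and the limits of sparse-lowband decomposition

Claude

*Autonomous unpublished manuscript*

***Abstract*—Mazarguil, Oudre and Vayatis gave a lower bound $C(\lambda)$ on the support size of a lowband graph signal, and deduced that a sparse-lowband decomposition with fewer than $C(\lambda)/2$ corrupted nodes is the unique optimal one. We determine how far such guarantees can be extended. Let $0<\lambda<1$ and $q=\lceil C(\lambda)\rceil$. We prove that every connected unweighted graph with $N\ge q$ nodes splits into $q$ sets, each of which determines all lowband signals, and that $q$ is the best possible number. For fixed $\lambda$ and $M$, the worst-case number of optimal decompositions with at most $M$ corrupted nodes is $\Theta(N^{\lfloor M/q\rfloor})$. With exact data and a basis of the band, optimality can be decided in polynomial time up to any fixed multiple of $C(\lambda)$. Under the Exponential Time Hypothesis, this range cannot be enlarged by any unbounded factor.**

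***Index Terms*—graph signal processing, uncertainty principle, uniqueness sets, list decoding, computational lower bounds**

## I. Introduction

Uncertainty principles are a standard route to recovery guarantees. When no signal is sparse in two representations at once, a sufficiently sparse decomposition is unique [1], [2]. This argument stops at half of the uncertainty bound. It does not say how many decompositions exist past that point, or whether the best one can be found.

On graphs, principles based on coherence and on energy concentration were developed in [3], [4], and [4] gives conditions on the eigenvectors under which $L_1$ minimization removes sparse noise. Mazarguil, Oudre and Vayatis [5] found a bound that depends only on the cutoff frequency $\lambda$. On a connected graph with at least $C(\lambda)$ nodes, a nonzero lowband signal satisfies

$$\|\mathbf x\|_0\ \ge\ C(\lambda)=\frac12\left(\frac{\pi}{\cos^{-1}(1-\lambda/2)}-1\right).\tag{1}$$

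They conclude that a decomposition into a lowband part and fewer than $C(\lambda)/2$ corrupted values is the unique optimal one. This criterion certifies a candidate, but comes with no guarantee that the candidate can be computed.

A second line of work concerns uniqueness sets, that is, sets of nodes whose samples determine every lowband signal. Poincaré inequalities give sufficient conditions for one set [6], most recently in [7]. Partitions into uniqueness sets for *different* bands are constructed in [8], and heuristics for disjoint sampling sets are used for sensor scheduling in [9].

The contribution of this paper is to identify $C(\lambda)$ as the scale that governs both the ambiguity and the complexity of the decomposition problem, for $0<\lambda<1$ and exact data. We strengthen (1) to an optimal partition theorem (Theorem 1), and use it to count and compute optimal decompositions (Theorem 2). We then construct graphs showing that the count has the right exponent (Theorem 3) and that, under a standard complexity assumption, the range $O(C(\lambda))$ of the algorithm cannot be enlarged (Theorem 4). A weaker hardness bound holds on planar graphs of maximum degree 4 (Theorem 5).

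Several of our tools are classical. Tree cutting and the extremal role of spiders come from Friedman's bound on higher eigenvalues [10], which is the case $W=V$ of Theorem 1(i). Decoding from an uncorrupted information set is due to Prange [11], and matroid partition [12] was used to find disjoint information sets of codes in [13]. Our reductions borrow the exact cover encoding of [14] and the grouping technique found, for instance, in [15]. The new step there is to realize these problems exactly in the low band of an unweighted graph, at a cost of $\lceil C(\lambda)\rceil$ corrupted nodes per nonzero unknown.

## II. A partition form of the uncertainty principle

### A. Notation and Background

Let $\mathcal G=(V,E)$ be a simple, connected, unweighted graph with $N$ nodes and combinatorial Laplacian $\mathbf L$. Signals are real, and their smoothness is $S_{\mathcal G}(\mathbf x)=\mathbf x^T\mathbf L\mathbf x$. The space $\mathrm{PW}_{\mathcal G}(\lambda)$ of lowband signals is spanned by the eigenvectors with eigenvalue at most $\lambda$. Its dimension is denoted by $k$. It is invariant under $\mathbf L$ and under the automorphisms of $\mathcal G$, and its elements satisfy $S_{\mathcal G}(\mathbf x)\le\lambda\|\mathbf x\|_2^2$.

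The function $C$ is the inverse of the decreasing function $f(m)=2-2\cos(\pi/(2m+1))$. Throughout the paper,

$$0<\lambda<1,\qquad q=\lceil C(\lambda)\rceil,\qquad N\ge q.$$

Thus $q\ge2$ and $f(q)\le\lambda<f(q-1)$. The constant signal shows that $N\ge q$ is already necessary for (1).

A *uniqueness set* is a set of nodes on which no nonzero lowband signal vanishes identically. Let the columns of $\mathbf U\in\mathbb R^{N\times k}$ be a basis of $\mathrm{PW}_{\mathcal G}(\lambda)$. A set of nodes is *independent* if the corresponding rows of $\mathbf U$ are linearly independent. A *base* is an independent set of size $k$. Any values prescribed on a base have exactly one lowband interpolant.

### B. Limiting example: spiders

A *leg* is a path with $q$ nodes, on levels $1,\dots,q$. Suppose that its level-1 node is joined to $d\ge1$ further nodes at which the signal vanishes. On the leg, the Laplacian then acts as the symmetric matrix $\mathbf A_d$ with

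$$\mathbf y^T\mathbf A_d\,\mathbf y=d\,y_1^2+\sum_{j=2}^q(y_j-y_{j-1})^2 .$$

By the Perron–Frobenius theorem, its least eigenvalue $\mu_d$ is simple and has a positive eigenvector $\boldsymbol\phi$. For $d=1$ we have $\phi_j=\sin(j\pi/(2q+1))$ and $\mu_1=f(q)$.

On the hyperplane $y_1=0$, which does not contain $\boldsymbol\phi$, the least Rayleigh quotient is $f(q-1)$. By interlacing, all other eigenvalues of $\mathbf A_d$ are at least $f(q-1)$. Moreover,

$$f(q)\le\mu_d<f(q-1),\qquad \mu_d<\frac d{d+1},\tag{2}$$

where the last bound follows from the test vector $(1/(d+1),1,\dots,1)$.

A *spider* consists of $D\ge2$ legs attached to one center. Put $w_\ell\boldsymbol\phi$ on leg $\ell$, with $\sum_\ell w_\ell=0$, and put $0$ at the center. These signals form a space of dimension $D-1$ on which $\mathbf L$ acts as $f(q)\le\lambda$. Adding the constants gives $k\ge D$. Since $N=Dq+1<D(q+1)$, the spider does not contain $q+1$ disjoint uniqueness sets.

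### C. Partition theorem

No graph does worse than the spider.

***Theorem** 1 (Disjoint uniqueness sets):* Let $\mathcal G$ be connected, $0<\lambda<1$ and $N\ge q$.

(i) For every $W\subseteq V$, the lowband signals supported in $W$ form a space of dimension at most $|W|/q$.

(ii) The set $V$ can be partitioned into $q$ uniqueness sets.

(iii) For every such $\lambda$, there are arbitrarily large trees without $q+1$ disjoint uniqueness sets.

*Sketch of proof:* We mark at most $|W|/q$ nodes that cut a spanning forest into small pieces. A nonzero signal supported in $W$ and vanishing at the marks then varies too fast to be lowband, which gives (i). This is exactly the condition in Edmonds' base packing theorem, which gives (ii). The spiders give (iii). The complete proof is in Appendix A.

A nonzero lowband signal is nonzero somewhere in each of the $q$ sets, so (ii) implies (1).

## III. Sparse-lowband decomposition beyond uniqueness

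### A. Counting and computing the optimal decompositions

***Definition** 1 (Sparse-lowband decomposition [5]):* A $\lambda$-SLD of $\mathbf x$ is a pair $(\mathbf t,\mathbf s)$ with $\mathbf x=\mathbf t+\mathbf s$ and $\mathbf s\in\mathrm{PW}_{\mathcal G}(\lambda)$. Its *sparsity* is $\|\mathbf t\|_0$. It is *optimal* if no $\lambda$-SLD of $\mathbf x$ has smaller sparsity.

We use the same computational model for the algorithm and for Theorem 4. The input contains $\mathcal G$, $q$, $\lambda$, a basis $\mathbf U$ and the signals. All entries lie in one real number field, specified by the minimal polynomial and an isolating interval of a generator. The input length is denoted by $n$. Linear algebra over such a field takes polynomial time [16].

***Theorem** 2 (Listing the decompositions):* Let $\mathcal G$ be connected, $0<\lambda<1$ and $N\ge q$. Let $\mathbf x$ be a signal, $M\ge0$ an integer, and $K=\lfloor M/q\rfloor$.

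(i) If $M<q$, then $\mathbf x$ has at most $\lfloor q/(q-M)\rfloor$ $\lambda$-SLDs of sparsity at most $M$. All of them are found by $q$ interpolations.

(ii) For every $M$, it has at most $q\,e^{K+1}N^K$ optimal $\lambda$-SLDs of sparsity at most $M$. A deterministic algorithm lists them, or reports that there are none, in time $(eN)^K n^{O(1)}$.

*Proof:* By Theorem 1 there are disjoint bases $I_1,\dots,I_q$, and $k\le N/q$. Matroid partition finds such bases in polynomial time [12]. Consider a $\lambda$-SLD $(\mathbf t,\mathbf s)$ where $\mathbf t$ has support $T$, with $|T|\le M$.

(i) At least $q-M$ of the bases avoid $T$, and $\mathbf s$ is the interpolant of $\mathbf x$ on each of them. Each base has only one interpolant, which gives the bound.

(ii) Suppose that $(\mathbf t,\mathbf s)$ is optimal. No nonzero lowband signal is supported in $T$, since subtracting a suitable multiple of it would cancel an entry of $\mathbf t$.

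Some base $I_i$ meets $T$ in $j\le K$ nodes. Enumerate the choices of $i$ and of these $j$ nodes, and remove them from $I_i$ to obtain an independent set $J$. While $|J|<k$, use a fixed rule to compute a nonzero lowband signal $\mathbf z$ vanishing on $J$. Branch over the first $M+1$ nodes of its support, or all of them if there are fewer, and add the chosen node to $J$. The set $J$ remains independent.

At each step, at least one choice lies outside $T$. Some branch therefore ends in a base that avoids $T$, and on this base the interpolant of $\mathbf x$ is $\mathbf s$. Since $M+1\le(K+1)q$, the number of branches is at most

$$q\sum_{j=0}^K\binom kj(M+1)^j\le q\sum_{j=0}^K\frac{N^j(K+1)^j}{j!}\le q\,e^{K+1}N^K .$$

The algorithm returns the sparsest decompositions found, provided that their sparsity is at most $M$. ∎

For $M<C(\lambda)/2$, part (i) gives the criterion of [5]. Its bound is attained for every $M<q$. Indeed, if $N=q$, then Theorem 1(i) shows that the lowband signals are constant, and we may take a signal with $\lfloor q/(q-M)\rfloor$ values that each occur exactly $q-M$ times.

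### B. Limits of any optimality criterion

The exponent in Theorem 2(ii) is exact.

***Theorem** 3 (Number of optimal decompositions):* Let $0<\lambda<1$ and $K\ge1$. For every integer $D>\max\{Kq,\,4/(1-\lambda)\}$, there is a signal on a tree with $N=K(Dq+1)$ nodes that has exactly $D^K$ optimal $\lambda$-SLDs, each of sparsity $Kq$.

Hence, for fixed $\lambda$ and $M$, the largest number of optimal $\lambda$-SLDs of sparsity at most $M$, over connected graphs with between $q$ and $N$ nodes, is $\Theta(N^{\lfloor M/q\rfloor})$ as $N\to\infty$.

A better criterion might certify optimality without listing the competitors. The next theorem limits every such criterion. We use the Exponential Time Hypothesis (ETH) in the following form [17]: for some $\eta>0$, satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $O(2^{\eta m})$.

***Theorem** 4 (Hardness of optimality):* Consider the problem of deciding whether a given $\lambda$-SLD is optimal, with a basis of the band included in the input.

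(i) For every $\varepsilon>0$, it is coNP-complete for decompositions of sparsity at most $C(\lambda)^{1+\varepsilon}$.

(ii) Under ETH, there are constants $\delta>0$ and $K_0$ with the following property. For all fixed integers $K\ge K_0$ and $q\ge2$, the problem cannot be solved in time $O(n^{\delta K})$ on instances with $\lceil C(\lambda)\rceil=q$ and sparsity at most $Kq$.

*Sketch of proof of Theorems 3 and 4:* Given a linear system with coefficients in $\{0,1\}$, we create a node for each equation and many legs for each unknown. A sparse corruption misses a leg of every unknown. We show that this forces the lowband part to have the single frequency $\mu_d$. Sparse decompositions then correspond exactly to sparse solutions of the system. Appendices B and C contain the complete proofs.

***Corollary** 1 (Tractable range):* Assume ETH, and let $R:\{2,3,\dots\}\to\mathbb N$. Optimality of $\lambda$-SLDs of sparsity at most $R(q)$ can be decided in polynomial time if and only if $R(q)=O(q)$. The same holds for finding an optimal $\lambda$-SLD of a signal that has one of sparsity at most $R(q)$.

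*Proof:* If $R(q)/q$ is bounded, apply Theorem 2. Otherwise, an algorithm running in time $O(n^c)$ contradicts Theorem 4(ii) for $K\ge\max\{K_0,c/\delta\}$ and any $q$ with $R(q)\ge Kq$. Finally, finding an optimal decomposition also decides whether a given one is optimal. ∎

The graphs used for Theorem 4 have large degrees. Slightly further out, the problem is hard even on graphs as sparse as a road network.

***Theorem** 5 (Planar graphs):* Let $\varepsilon>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm decides from $(\mathcal G,\lambda,\mathbf x,M)$ whether $\mathbf x$ has a $\lambda$-SLD of sparsity at most $M$. This holds even when $\mathcal G$ is planar with maximum degree 4 and $M\le C(\lambda)^{1+\varepsilon}$. Here the data are exact, but no basis is supplied.

The proof is in Appendix D.

## IV. Comparison and illustration

The table summarizes the worst-case picture. The uniqueness in its first row is the result of [5].

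| Sparsity bound $M$ | Number of optimal SLDs | Deciding optimality |
|---|---|---|
| $M<q/2$ | $1$ | criterion of [5] |
| $q/2\le M<q$ | $\lfloor q/(q-M)\rfloor$ | $q$ interpolations |
| $Kq\le M<(K+1)q$ | $\Theta(N^K)$ for fixed $\lambda,K$ | time $n^{O(K)}$, with exponent $\Omega(K)$ necessary under ETH |
| $M=\lfloor C(\lambda)^{1+\varepsilon}\rfloor$ | not polynomially bounded | coNP-complete |

As an illustration, the Minnesota experiment of [5] has five active frequencies and reports $C(\lambda_5)/2\approx11.05$, so that $q=23$. There, a decomposition with up to 11 corrupted nodes can be certified if the $L_1$ program happens to find it. By Theorem 2, once the bases have been computed, 23 linear systems of size $5\times5$ produce every decomposition with up to 22 corrupted nodes, for every input signal.

## V. Conclusion

The lowband uncertainty bound is witnessed by a partition into $\lceil C(\lambda)\rceil$ uniqueness sets, and this number cannot be increased. Each further $\lceil C(\lambda)\rceil$ corrupted nodes raise the worst-case number of optimal decompositions by one power of $N$. Under ETH, the range of polynomial-time optimality criteria valid on all connected graphs is exactly $O(C(\lambda))$.

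Two questions remain open. Our algorithm assumes exact data, and we have not bounded the conditioning of its interpolations. For bounded degrees, we do not know the complexity between $O(C(\lambda))$ and $C(\lambda)^{1+\varepsilon}$.

## References

[1] D. L. Donoho and P. B. Stark, "Uncertainty principles and signal recovery," *SIAM J. Appl. Math.*, vol. 49, 1989.

[2] M. Elad and A. M. Bruckstein, "A generalized uncertainty principle and sparse representation in pairs of bases," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[3] O. Teke and P. P. Vaidyanathan, "Uncertainty principles and sparse eigenvectors of graphs," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[4] M. Tsitsvero, S. Barbarossa, and P. Di Lorenzo, "Signals on graphs: Uncertainty principle and sampling," *IEEE Trans. Signal Process.*, vol. 64, 2016.

[5] A. Mazarguil, L. Oudre, and N. Vayatis, "An uncertainty principle for lowband graph signals," *IEEE Signal Process. Lett.*, 2022.

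[6] I. Pesenson, "Sampling in Paley-Wiener spaces on combinatorial graphs," *Trans. Amer. Math. Soc.*, vol. 360, 2008.

[7] D. Lenz and P. Stollmann, "A new uncertainty principle at low energies," arXiv:2609.10711, 2026.

[8] S. Li, Y. Jin, and D. I. Shuman, "Scalable $M$-channel critically sampled filter banks for graph signals," arXiv:1608.03171.

[9] J. Holm, F. Chiariotti, M. Nielsen, and P. Popovski, "Lifetime maximization of an Internet of Things (IoT) network based on graph signal processing," *IEEE Commun. Lett.*, vol. 25, 2021.

[10] J. Friedman, "Minimum higher eigenvalues of Laplacians on graphs," *Duke Math. J.*, vol. 83, 1996.

[11] E. Prange, "The use of information sets in decoding cyclic codes," *IRE Trans. Inf. Theory*, vol. 8, 1962.

[12] J. Edmonds, "Minimum partition of a matroid into independent subsets" and "Lehman's switching game and a theorem of Tutte and Nash-Williams," *J. Res. Nat. Bur. Standards*, vol. 69B, 1965.

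[13] P. Lisoněk and L. Trummer, "Algorithms for the minimum weight of linear codes," *Adv. Math. Commun.*, vol. 10, 2016.

[14] B. K. Natarajan, "Sparse approximate solutions to linear systems," *SIAM J. Comput.*, vol. 24, 1995.

[15] M. Pătraşcu and R. Williams, "On the possibility of faster SAT algorithms," in *Proc. SODA*, 2010.

[16] H. W. Lenstra, Jr., "Algorithms in algebraic number theory," *Bull. Amer. Math. Soc.*, vol. 26, 1992.

[17] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, vol. 63, 2001.

[18] C. Moore and J. M. Robson, "Hard tiling problems with simple tiles," *Discrete Comput. Geom.*, vol. 26, 2001.

## Appendix A: Proof of Theorem 1

We start from the estimate behind (1), and include a short proof.

***Lemma** 1 ([5]):* If a signal $\mathbf x$ on a connected graph $\mathcal T$ with at most $q$ nodes vanishes at some node, then $S_{\mathcal T}(\mathbf x)\ge f(q-1)\|\mathbf x\|_2^2$.

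*Proof:* Sort the absolute values as $0=y_0\le\dots\le y_r$, where $r\le q-1$. An edge between ranks $i<j$ contributes at least $(y_j-y_i)^2\ge\sum_{i<l\le j}(y_l-y_{l-1})^2$. By connectivity, every gap is covered by some edge. Hence $S_{\mathcal T}(\mathbf x)\ge\sum_{l=1}^r(y_l-y_{l-1})^2$. This is the form $\mathbf A_1$ for a leg of length $r$, whose least eigenvalue is $f(r)\ge f(q-1)$. ∎

**Proof of (i).** If $W\ne V$, take a spanning forest in which each tree contains exactly one node of $V\setminus W$, its root. If $W=V$, take a spanning tree with any root.

Count each node among its own descendants. While some remaining node of $W$ has at least $q$ remaining descendants, mark a deepest such node and delete all its descendants. Each step deletes at least $q$ nodes of $W$, so there are at most $|W|/q$ marks. Let $Z$ consist of the marks and of $V\setminus W$. Form the following pieces.

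- When a node is marked, each of its remaining child subtrees has at most $q-1$ nodes. Each such subtree, together with the mark, is a piece.
- If $W\neq V$, each child subtree of a root that is left at the end has at most $q-1$ nodes. Together with that root, it is a piece.
- If $W=V$, there is at least one mark, because $N\ge q$. If any nodes are left, they form a tree with at most $q-1$ nodes that contains the parent of the last mark. Together with that mark, this tree is a piece.

The pieces are edge-disjoint trees that cover $V\setminus Z$. Each has at most $q$ nodes and contains a node of $Z$. By Lemma 1, every signal vanishing on $Z$ satisfies $S_{\mathcal G}(\mathbf x)\ge f(q-1)\|\mathbf x\|_2^2$. Since $f(q-1)>\lambda$, such a signal is lowband only if it is zero. A lowband signal supported in $W$ is therefore determined by its values at the marks.

**Proof of (ii).** Edmonds' theorem [12] states that a matroid on $V$ with rank function $\rho$ has $q$ disjoint bases if and only if

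$$|W|\ge q\,\big(\rho(V)-\rho(V\setminus W)\big)\quad\text{for all }W\subseteq V.$$

For the rows of $\mathbf U$, the difference $\rho(V)-\rho(V\setminus W)$ is the dimension bounded in (i). We obtain $q$ disjoint bases, and add the remaining nodes to any one of them.

Part (iii) was proved in Section II-B. ∎

## Appendix B: The encoding lemma and proof of Theorem 3

**Construction.** Let $\mathbf B$ be a $\{0,1\}$ matrix with no zero row and exactly $d$ ones in each column. Each column is declared *free* or *locked*. Given an integer $D\ge2$, build $\mathcal G$ as follows.

- Create one node, called a *hub*, for each row. Join the hubs by any connected graph $\mathcal H$.
- Create $D$ legs for each column. Join the level-1 node of each leg to the $d$ hubs at which that column has a one.
- For each locked column and each level, join the $D$ nodes on that level into a clique.

For a vector $\mathbf w$ indexed by the free legs, let $\Phi\mathbf w$ be the signal equal to $w_\ell\boldsymbol\phi$ on each free leg $\ell$ and zero elsewhere. Here $\boldsymbol\phi$ is the positive eigenvector of $\mathbf A_d$, so $\|\Phi\mathbf w\|_0=q\|\mathbf w\|_0$. Let $\hat{\mathbf B}$ be the incidence matrix between hubs and free legs. Viewing vectors on the hubs as signals that vanish on the legs, we have

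$$(\mathbf L-\mu_d)\,\Phi\mathbf w=-\phi_1\hat{\mathbf B}\mathbf w.\tag{3}$$

***Lemma** 2 (Encoding):* Suppose that $\mu_d\le\lambda<f(q-1)$, $\lambda<1-4d/D$ and $M<D$. The $\lambda$-SLDs of $\Phi\mathbf w$ of sparsity at most $M$ are exactly those with

$$\mathbf t=\Phi\mathbf w',\qquad\hat{\mathbf B}\mathbf w'=\hat{\mathbf B}\mathbf w,\qquad q\|\mathbf w'\|_0\le M.$$

*Proof:* For such a $\mathbf w'$, the signal $\Phi(\mathbf w-\mathbf w')$ is lowband by (3). Conversely, let $\mathbf s=\Phi\mathbf w-\mathbf t$ be lowband, with $\|\mathbf t\|_0\le M$.

*Step 1: the shape on the legs.* Exchanging two legs of the same column is an automorphism $\sigma$. The lowband signal $\mathbf s-\sigma\mathbf s$ has the form $(\mathbf y,-\mathbf y)$ on these two legs and vanishes elsewhere. Signals of this form make up an invariant subspace. On it, $\mathbf L$ acts as $\mathbf A_d$ for a free column and as $\mathbf A_d+D\mathbf I$ for a locked one. So $\mathbf y$ is a multiple of $\boldsymbol\phi$ in the first case, and zero in the second.

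Since $D>M$, every column has a leg on which $\mathbf t$ vanishes. Comparing with that leg gives $\mathbf s=\Phi\mathbf a+\mathbf h$ for some $\mathbf a$ and some $\mathbf h$ supported on the hubs.

*Step 2: only one frequency is active.* The lowband signal $\mathbf z=(\mathbf L-\mu_d)\mathbf s$ is supported on the hubs and on level 1. Let $\mathbf z_H$ be its restriction to the hubs. Sum the inequality $z_u^2\le2z_v^2+2(z_u-z_v)^2$ over all edges from a hub $u$ to a level-1 node $v$. Each hub lies on at least $D$ of these edges and each level-1 node on $d$, so

$$D\|\mathbf z_H\|_2^2\le2d\|\mathbf z\|_2^2+2S_{\mathcal G}(\mathbf z)\le4d\|\mathbf z\|_2^2 .$$

The edges between levels 1 and 2 then give

$$\lambda\|\mathbf z\|_2^2\ge S_{\mathcal G}(\mathbf z)\ge\|\mathbf z\|_2^2-\|\mathbf z_H\|_2^2\ge(1-4d/D)\|\mathbf z\|_2^2 .$$

Hence $\mathbf z=0$.

*Step 3: the hub values vanish.* By (3), $(\mathbf L-\mu_d)\mathbf h=\phi_1\hat{\mathbf B}\mathbf a$. On level 1, this equation reads $\mathbf B^T\mathbf h=0$. Taking its inner product with $\mathbf h$ therefore gives $S_{\mathcal G}(\mathbf h)=\mu_d\|\mathbf h\|_2^2$. But $S_{\mathcal G}(\mathbf h)\ge D\|\mathbf h\|_2^2$. Thus $\mathbf h=0$ and $\hat{\mathbf B}\mathbf a=0$, and we take $\mathbf w'=\mathbf w-\mathbf a$. ∎

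**Proof of Theorem 3.** Let $\mathbf B$ be the $K\times K$ identity matrix with all columns free, and let $\mathcal H$ be a path. Then $\mathcal G$ is a tree with $K(Dq+1)$ nodes, and Lemma 2 applies with $d=1$ and $M=Kq$.

Choose $\mathbf w$ with $\hat{\mathbf B}\mathbf w=\mathbf 1$. Every solution of this system uses at least one leg at each hub. The solutions with exactly $K$ nonzero entries select one leg per hub, with coefficient 1, so there are $D^K$ of them. The asymptotic statement follows from this count and Theorem 2. ∎

## Appendix C: Proof of Theorem 4

**From a formula to a linear system.** Let $\Psi$ be a 3-CNF formula with $m$ clauses, and let $1\le\kappa\le m$. Add the same new positive literal $y_0$ to every clause. Split the clauses into $\kappa$ nonempty groups of size at most $\lceil m/\kappa\rceil$.

Create an unknown $w_{g,a}$ for each group $g$ and each $\{0,1\}$ assignment $a$ of its variables that satisfies its enlarged clauses. Add two further unknowns $w_+$ and $w_-$. Impose

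$$\sum_a w_{g,a}=1,\tag{4}$$

$$\sum_a a(y)\,w_{g,a}+\sum_a(1-a(y))\,w_{g',a}=1,\tag{5}$$

$$\sum_a(1-a(y_0))\,w_{1,a}+w_+=1.\tag{6}$$

There is one equation (4) for each group, and one equation (5) for each pair $g<g'$ and each variable $y$ common to both.

Let $d=m^{O(1)}$ be the number of these equations. For each of them, add the equation with every coefficient $c$ replaced by $1-c$ and with right side $\kappa-1$. This is equivalent to requiring that all unknowns sum to $\kappa$, which by (4) means $w_++w_-=0$. The resulting $\{0,1\}$ matrix has $2d$ rows and exactly $d$ ones per column.

There is a solution $\mathbf w^0$ with $\kappa+2$ nonzero entries: select the all-true assignment in each group, and set $w_\pm=\pm1$. We claim that a sparser solution exists if and only if $\Psi$ is satisfiable.

A satisfying assignment, extended by $y_0=0$, gives a solution with $\kappa$ nonzero entries. Conversely, take a solution with at most $\kappa+1$ nonzero entries. Each group needs one, so $w_+=w_-=0$. Every group selects a single assignment with weight 1, except possibly one group that selects two, with weights $\alpha$ and $1-\alpha$ outside $\{0,1\}$.

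Put $\bar a_g(y)=\sum_a a(y)w_{g,a}$. By (5), these values agree on shared variables. The common value lies in $\{0,1\}$, because one of any two groups selects a single assignment. By (6) and (5), $\bar a_g(y_0)=0$ for all $g$. Whenever $\bar a_g(y)\in\{0,1\}$, every assignment selected by $g$ gives $y$ this value. Choosing one selected assignment per group thus gives a consistent assignment with $y_0=0$, which satisfies $\Psi$. This proves the claim.

**From the system to a graph.** Choose a prime $p\in[2d,4d]$, pad the matrix with zero rows, and index its rows by $\mathbb Z_p$. Declare its columns free. For each column and each non-identity affine bijection of $\mathbb Z_p$, append the permuted column as a locked column. The affine group is 2-transitive. The resulting matrix $\mathbf B$ therefore has constant nonzero row sums, and $\mathbf B\mathbf B^T$ is a linear combination of $\mathbf I$ and $\mathbf 1\mathbf 1^T$.

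For any $q\ge2$, apply the construction of Appendix B with $\mathcal H$ complete and

$$M=(\kappa+2)q,\qquad D=M+4d(d+1),\qquad\lambda=\mu_d .$$

By (2), we have $\lceil C(\lambda)\rceil=q$, and the hypotheses of Lemma 2 hold. Place each entry of $\mathbf w^0$ on one leg of its column. Repeating columns does not change the least sparsity of a solution. Hence the decomposition $(\Phi\mathbf w^0,0)$, of sparsity $M$, is optimal if and only if $\Psi$ is unsatisfiable. The graph has

$$N\le2^{3m/\kappa}(mq)^{O(1)}\tag{7}$$

nodes.

**Computing a basis of the band.** The locked columns were added so that $\mathbf L$ has at most five distinct eigenvalues in $[0,\lambda]$, as we now show.

Write $\mathbf L=\mathbf L_0+D\Pi$, where $\mathbf L_0$ omits the locking cliques. The projector $\Pi$ is the identity minus the average over all permutations of legs within locked columns, so it commutes with $\mathbf L_0$. Every eigenvalue of $\mathbf L$ in $[0,\lambda]$ is thus an eigenvalue of $\mathbf L_0$.

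Let $\tilde{\mathbf B}$ be the incidence matrix between hubs and all legs. Let $\mathbf h_1=\mathbf 1,\mathbf h_2,\dots,\mathbf h_p$ be an orthogonal basis of the signals on the hubs. Each $\mathbf h_i$ is an eigenvector both of $\tilde{\mathbf B}\tilde{\mathbf B}^T=D\mathbf B\mathbf B^T$ and of the hub block of $\mathbf L_0$. Let $X_i$ be spanned by $\mathbf h_i$ and the $q$ signals that equal $\tilde{\mathbf B}^T\mathbf h_i$ on one level and vanish elsewhere.

Each $X_i$ is invariant under $\mathbf L_0$, which acts by the same matrix for all $i\ge2$. Removing the hub coordinate leaves $\mathbf A_d$. By interlacing, each of the two matrices has at most two eigenvalues in $[0,\lambda]$. A signal orthogonal to all the $X_i$ vanishes on the hubs and has every level in $\ker\tilde{\mathbf B}$. On such signals $\mathbf L_0$ acts as $\mathbf A_d$, which contributes only $\mu_d$.

These at most five eigenvalues generate a number field of degree at most $N^5$. By polynomial factorization and linear algebra over number fields [16], a generator, the vector $\boldsymbol\phi$ and a basis $\mathbf U$ can be computed in time $N^{O(1)}$. The whole instance is therefore produced in time $O(N^c)$, for an absolute constant $c$.

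**Proof of (i).** Take $\kappa=m$ and $q=2+(2m+4)^{\lceil1/\varepsilon\rceil}$. By (7), the reduction is polynomial. Since $C(\lambda)>q-1\ge q/2$, we have $M\le(2m+4)C(\lambda)\le C(\lambda)^{1+\varepsilon}$. The problem is in coNP, because a smaller support can be checked by solving a linear system.

**Proof of (ii).** Fix $K$ and $q$, and take $\kappa=K-2$, so that $M=Kq$. By (7), an algorithm running in time $O(n^{\delta K})$ would decide satisfiability in time

$$2^{\,3c(1+\delta K)m/(K-2)}\cdot\mathrm{poly}(m).$$

Let $\delta=\eta/(12c)$. For all $K$ above a constant $K_0$, the exponent is at most $\eta m/2$, which contradicts ETH. ∎

## Appendix D: Proof of Theorem 5

The following problem, cubic planar monotone 1-in-3 SAT, is NP-complete [18]. Given an $m\times m$ matrix $\mathbf B$ over $\{0,1\}$, with three ones in every row and column and a planar incidence graph, decide whether some set of columns sums to $\mathbf 1$.

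Components can be solved separately, and small ones directly. We therefore assume that the incidence graph is connected and that $m$ is large. The answer is positive exactly when $\mathbf B\mathbf w=\mathbf 1$ has a real solution with at most $m/3$ nonzero entries, since the columns used must then cover each row exactly once.

**Construction.** Fix an integer $\gamma>\max\{3,1/\varepsilon\}$, and put

$$q=m^\gamma,\qquad\lambda=\mu_3,\qquad M=\lfloor m/3\rfloor\,q .$$

For large $m$ we have $M\le C(\lambda)^{1+\varepsilon}$. In the incidence graph, call the row nodes hubs, and extend each column node to a leg of which it is level 1.

Let $b$ be the least integer with $2^b>M$, and let $r=b+2m$. Make each hub the root of a new tree of depth $r$. Nodes at depths $1,\dots,b$ have two children, and all other non-leaf nodes have one. The last $2m$ depths then have $2^b>M$ nodes each.

The graph is planar, has maximum degree 4 and has polynomial size. Define $\Phi$ as in Appendix B, so that (3) holds with $\hat{\mathbf B}=\mathbf B$. Let $\mathbf x=\Phi(\mathbf 1/3)$. With $\phi_1=1$, its entries lie in $\mathbb Q(\mu_3)$ and can be computed in polynomial time.

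**Lowband signals that vanish on the hubs.** Each new tree has at most $2^br\le mqr$ non-root nodes. By Cauchy–Schwarz along the paths to the root, a nonzero signal on this tree that vanishes at the root has Rayleigh quotient at least $1/(mqr^2)$. For large $m$ we have $r\le3m$, and so

$$\frac1{mqr^2}\ge\frac{10}{q^2}\ge f(q-1)>\lambda .$$

On signals that vanish at the hubs, $S_{\mathcal G}$ splits into these tree forms and $m$ copies of $\mathbf A_3$. A lowband signal of this kind is therefore of the form $\Phi\mathbf a$. If it is nonzero, its Rayleigh quotient equals $\lambda$, so it is an eigenvector for $\lambda$. In either case (3) gives $\mathbf B\mathbf a=0$.

Two consequences follow. First, $k\le2m$. Second, every lowband signal $\mathbf s$ is constant on each depth of each new tree. Indeed, if $\sigma$ exchanges two sibling subtrees, then $\mathbf s-\sigma\mathbf s$ is lowband and vanishes on the hubs and the legs, so it is zero.

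**The sparse decompositions.** Let $\mathbf s=\mathbf x-\mathbf t$ be lowband, with $\|\mathbf t\|_0\le M$. The signal $\mathbf x$ vanishes on the new trees, so $\mathbf s$ vanishes on their last $2m$ depths. Hence $\mathbf L^j\mathbf s$ vanishes at their leaves for $0\le j<2m$.

Write $\mathbf s$ as a sum of at most $2m$ eigenvectors with distinct eigenvalues. By invertibility of the Vandermonde matrix, each of them vanishes at these leaves. Each is also constant on every depth, so its eigenvalue equation propagates the zero value up to the hubs.

Thus $\mathbf s=\Phi\mathbf a$ with $\mathbf B\mathbf a=0$, and $\mathbf t=\Phi\mathbf w$ with $\mathbf B\mathbf w=\mathbf 1$. Conversely, every such $\mathbf w$ gives a $\lambda$-SLD by (3). Since $\|\mathbf t\|_0=q\|\mathbf w\|_0$, a $\lambda$-SLD of sparsity at most $M$ exists exactly when the original instance is positive. ∎
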